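# State Machine Replication without Honest Players: A Short Proof and the Role of the Maximal Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

McMenamin, Daza and Pontecorvi characterise the protocols that achieve state machine replication when every player is Byzantine or rational: they are the protocols that are strong incentive compatible in expectation and fair. We derive this characterisation from one lemma and one identity between events. As in the original proof, the adversary is static, guarantees cover polynomially many rounds, and necessity is proved against a maximal adversary, one whose share cannot grow without reaching the fault threshold. Sufficiency does not need maximality. Our argument removes the original induction on the number of strategies, and so covers all mixtures of finitely many strategies as well as finite strategy sets.

We also show that maximality cannot simply be omitted, but that it becomes unnecessary if the adversary may corrupt arbitrary fractions of the players' holdings.

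## 1 Introduction

Classical guarantees for state machine replication (SMR) rest on players who run the protocol whatever it costs them. When a protocol pays its participants in tokens, that assumption is hard to defend. McMenamin, Daza and Pontecorvi [7] therefore study the ByRa model, in which a player either is controlled by an adversary or maximises their expected stake. A protocol *achieves ByRa SMR* if, with overwhelming probability, the players following it always hold enough stake for safety and liveness.

The main theorem of [7] reduces this requirement to two properties. The first, *strong incentive compatibility in expectation* (SINCE), asks that following the protocol eventually pays strictly more than any deviation. The second, *fairness*, asks that the adversary's share of the stake does not grow.

The proof in [7] begins with the order structure of the strategy set. An induction on its cardinality shows that each dominated strategy is dominated by an undominated one. Three further statements convert this into a description of rational choice, after which two necessity arguments and a sufficiency argument are given separately.

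The order structure can be avoided by looking at a single late round. In that round utilities are real numbers, and some strategy has the largest one. If every deviation is beaten by something, that strategy must be the recommended one. The three remaining arguments can then be read off from one identity.

### 1.1 Our Contribution

We give a self-contained proof of [7, Theorem 5.8]. The setting is that of [7], with static adversaries and polynomially many rounds. Each strategy set is finite or, more generally, consists of mixtures of finitely many strategies.

**Theorem 5.2.** *Against a maximal adversary, an SMR protocol achieves ByRa SMR if and only if it is SINCE and fair. The "if" direction holds against every adversary.*

Maximality is not mentioned in the statement of the theorem in [7], but both necessity proofs there take the adversary to be maximal [7, Lemmas 5.6 and 5.7]. We move this convention into the statement, because necessity is false for arbitrary adversaries (Observation 6.1). For an extension of the model in which any fraction of a holding can be corrupted, we prove the equivalence with no maximality assumption (Theorem 6.3). Neither of these two additional results is used in the proof of Theorem 5.2.

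### 1.2 Organisation of the paper

Section 2 compares our argument with earlier work. Sections 3 and 4 fix notation and recall the ByRa framework. Section 5 contains the whole proof of the main theorem. Section 6 examines the maximal adversary, and Section 7 concludes.

## 2 Related Work

The BAR model of Aiyer et al. [1] has Byzantine, altruistic and rational players. Moscibroda, Schmid and Wattenhofer [8] study a virus inoculation game with only selfish and Byzantine players, and [7] develops such a model for SMR.

The closest work to ours is [7], and we know of no other proof of its main theorem. The definitions, the statement, the use of a maximal adversary and the reason that SINCE and fairness suffice are all due to its authors. We contribute the single-round argument of Lemma 5.1 and the treatment of both directions through one identity. Table 1 sets the two proofs side by side.

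| Step | Proof in [7] | This paper |
|---|---|---|
| Structure of the dominance order | Lemma 5.2, by induction and transitivity | Not needed |
| Choice of a rational player | Observation 5.3, Lemma 5.4, Corollary 5.5 | Lemma 5.1 |
| Necessity and sufficiency | Lemmas 5.6 and 5.7, Theorem 5.8 | Theorem 5.2 |
| Strategy sets covered | Finite | Finite, or mixtures of a finite set |

*Table 1: Comparison of the two proofs.*

Both the relation and the induction in [7] have counterparts in economics. Dominance in expectation resembles the overtaking criterion of von Weizsäcker [9] and Gale [5], where the gap between being unbeaten and being best is familiar from Brock's weakly maximal programmes [4]. The property established by the induction is the analogue of Jackson's boundedness of a mechanism [6]. Our proof does not pass through this property. It uses the standard fact that a mixture is never better than its best component.

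Later work on SMR with rational players addresses other questions. Avarikioti et al. [2] prove impossibility results for quorum-based protocols in which rational and Byzantine validators collude. Avarikioti, Sofikitis and Stefo [3] recover safety using synchrony, communicating clients and one honest full node. Wang, Yu and Fang [10] design a protocol with properties similar to SINCE and fairness, accounting for participation costs and changing committees.

## 3 Preliminaries

This section fixes the notation for stake and strategies. Let $\kappa$ be the security parameter. A function of $\kappa$ is *negligible* if it is eventually smaller than every inverse polynomial. An event is *overwhelming* if its complement has negligible probability. A *horizon* is a round number $R=R(\kappa)\ge 1$ bounded by a polynomial in $\kappa$.

An SMR protocol $\Pi$ is run by players $P_1,\dots,P_n$ in rounds $r=1,2,\dots$. We write $s^r(B)$ for the share of the total stake held in round $r$ by a set of players $B$. Every player starts with a positive share. The protocol has a threshold $\alpha\in(0,1)$: safety and liveness hold provided that the players following $\Pi$ hold more than $1-\alpha$ of the stake.

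**Definition 3.1.** A *strategy* is a function, fixed independently of $\kappa$, from a player's private information in each round to an action. A *mixed strategy* is a probability distribution over strategies. The strategy recommended by $\Pi$ is denoted $\pi$.

Only the actions prescribed by a strategy matter, and not its encoding.

**Definition 3.2.** For a mixed strategy $\sigma$, we write $\sigma\equiv^r\pi$ if, with probability one, it prescribes the same action as $\pi$ on all private information of rounds $1,\dots,r$. If this holds for every $r$, we identify $\sigma$ with $\pi$. Otherwise $\sigma$ is a *deviation*.

**Notation 3.3.** $\mathit{Str}_i$ is the set of mixed strategies available to $P_i$. It contains a finite set $L_i$, with $\pi\in L_i$, such that every member of $\mathit{Str}_i$ is a mixture of members of $L_i$.

The induction in [7] treats the case $\mathit{Str}_i=L_i$.

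## 4 The Game-Theoretic Framework

We now recall the definitions of [7, Section 4], spelling out the conventions under which they are used in [7, Section 5].

Let $u_i^r(\sigma)\in\mathbb R$ be the stake that $P_i$ expects to hold in round $r$ when playing $\sigma$. The expectation is conditional on the private information with which $P_i$ chooses a strategy, which we suppress. That information includes $P_i$'s beliefs about the other players, whom $P_i$ takes to be rational. As $u_i^r$ is an expectation, its value on a mixture is the weighted average of its values on the components.

**Definition 4.1.** For $\sigma,\tau\in\mathit{Str}_i$, $\sigma$ *dominates* $\tau$ if there is a polynomial $q$ such that $u_i^r(\sigma)>u_i^r(\tau)$ whenever $r>q(\kappa)$. A member of $\mathit{Str}_i$ is *undominated* if no member dominates it.

The undominated strategies are the utility maximisers among which a rational player chooses.

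**Definition 4.2.** In the *ByRa model*, an adversary $\mathcal A$ corrupts a fixed set of players, also denoted $\mathcal A$, with $s^1(\mathcal A)<\alpha$. These players are *Byzantine*, and act as the adversary directs. Every other player $P_i$ is *rational*, and chooses uniformly at random among the undominated members of $\mathit{Str}_i$.

All we use of uniformity is that any two undominated strategies are chosen with equal probability.

**Definition 4.3.** The *followers* up to horizon $R$ are the rational players whose chosen strategy $\sigma$ satisfies $\sigma\equiv^R\pi$. Let $G_R$ be the event that these players hold more than $1-\alpha$ of the stake in every round $r\le R$. The protocol *achieves ByRa SMR* against $\mathcal A$ if $G_R$ is overwhelming for every horizon $R$.

As in [7], Byzantine players do not count as following the protocol. The two properties in the characterisation are as follows.

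**Definition 4.4.** $\Pi$ is *SINCE* against $\mathcal A$ if, for each rational player $P_i$, $\pi$ dominates every deviation in $\mathit{Str}_i$.

**Definition 4.5.** $\Pi$ is *fair* against $\mathcal A$ if the event $s^R(\mathcal A)\le s^1(\mathcal A)$ is overwhelming for every horizon $R$.

Here we read "any round" in [7, Definition 4.9] as any horizon, in line with that paper's stated goal of guarantees over polynomially many rounds.

Finally, [7] uses maximal adversaries without a formal definition. We define them by the two properties on which its Lemmas 5.6 and 5.7 respectively rest.

**Definition 4.6.** $\mathcal A$ is *maximal* if any enlargement of its share reaches the threshold. That is:

- **(M1)** $s^1(\mathcal A\cup\{P_i\})\ge\alpha$ for every rational player $P_i$;
- **(M2)** in every execution and round $r$, if $s^r(\mathcal A)>s^1(\mathcal A)$ then $s^r(\mathcal A)\ge\alpha$.

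For example, if shares are always multiples of $1/N$, an adversary starting with the largest such multiple below $\alpha$ is maximal.

## 5 Achieving SMR in the ByRa Model

We first determine what a rational player chooses.

**Lemma 5.1.** *Let $P_i$ be rational. If $\pi$ dominates every deviation in $\mathit{Str}_i$, then $P_i$ chooses $\pi$. Otherwise, $P_i$ chooses a deviation with probability at least $1/2$.*

*Proof.* In the first case $\pi$ is the only undominated strategy, since two strategies cannot dominate each other.

In the second case it suffices to find an undominated deviation. Such a deviation is at least as likely to be chosen as $\pi$, which leaves $\pi$ with probability at most $1/2$.

Suppose instead that every deviation is dominated. As $L_i$ is finite, there is a single polynomial $q$ such that, for $r>q(\kappa)$, no deviation in $L_i$ maximises $u_i^r$ over $\mathit{Str}_i$. Some member of $L_i$ does maximise it, since all its values are averages of its values on $L_i$. That member must be $\pi$. So for $r>q(\kappa)$, $\pi$ has strictly greater utility than each deviation in $L_i$, and hence than each mixture giving such deviations positive weight. Thus $\pi$ dominates every deviation, a contradiction. ∎

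This is the only lemma that the main theorem requires.

**Theorem 5.2.** *Against a maximal adversary, an SMR protocol achieves ByRa SMR if and only if it is SINCE and fair. The "if" direction holds against every adversary.*

*Proof.* Fix an adversary $\mathcal A$. For a horizon $R$, let $C_R$ be the event that every rational player is a follower up to $R$. Let $F_R$ be the event that $s^r(\mathcal A)\le s^1(\mathcal A)$ for all $r\le R$.

On $C_R$ the followers hold exactly $1-s^r(\mathcal A)$ in round $r$, so $C_R\cap F_R$ implies $G_R$. If $\mathcal A$ is maximal, then $G_R$ implies $C_R$ by (M1), and $F_R$ by (M2). Therefore

$$C_R\cap F_R\subseteq G_R,\qquad\text{with equality if }\mathcal A\text{ is maximal.}\tag{1}$$

An intersection of two events is overwhelming exactly when both are. It remains to match the two events with the two properties.

*SINCE holds if and only if every $C_R$ is overwhelming.* Under SINCE, $C_R$ is certain by Lemma 5.1. Otherwise, by the same lemma, some rational $P_i$ chooses a deviation with probability at least $1/2$. Take $R$ so large that $\sigma\not\equiv^R\pi$ for each deviation $\sigma$ in the finite set $L_i$. The same then holds for each deviation in $\mathit{Str}_i$, so $\Pr[C_R]\le 1/2$.

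*Fairness holds if and only if every $F_R$ is overwhelming.* The "if" direction is immediate. For the converse, let $r(\kappa)\le R(\kappa)$ be a round in which a gain for $\mathcal A$ is most likely. Then

$$1-\Pr[F_R]\le R\cdot\Pr\big[s^{r}(\mathcal A)>s^1(\mathcal A)\big],$$

which is negligible by fairness at the horizon $r$. ∎

## 6 The Role of the Maximal Adversary

In this section we ask what happens to necessity without maximality. We begin by showing that some assumption on the adversary is needed in any proof.

**Observation 6.1.** *There is a protocol which achieves ByRa SMR against every adversary, but is neither SINCE nor fair against some non-maximal adversary.*

*Proof.* Take an SMR protocol with $\alpha=1/3$, and five players with stakes $6,6,6,6,1$. Add to the first-round action a flag which has no effect on consensus. The recommended strategy sets the flag, and the only alternative available to a rational player leaves it unset. In round 2, each of the four large players who set the flag is credited with one token. Stakes never change otherwise.

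A large rational player ends with 7 tokens under $\pi$ and 6 under the alternative, and so chooses $\pi$. An adversary corrupts at most one large player, as $12/25>1/3$. The followers therefore hold at least $18/25$ in round 1 and at least $21/29$ afterwards. Both exceed $2/3$, so the protocol achieves ByRa SMR against every adversary.

Now let $\mathcal A$ corrupt only $P_1$ and set its flag. The small player is rational and indifferent between the two strategies, so SINCE fails. The adversarial share rises from $6/25$ to $7/29$, so fairness fails. ∎

The example exploits a gap between the shares an adversary can hold and the threshold. We can close this gap by extending the model, so that the adversary may own part of a holding.

**Definition 6.2.** For an adversary $\mathcal A$ and any function $\theta=\theta(\kappa)\in[0,1)$, the adversary $\mathcal A_\theta$ acts as $\mathcal A$ does, and also owns a fraction $\theta$ of each rational holding, including that fraction's later gains and losses. It leaves this stake in the player's hands. The players' choices and the execution are unchanged, but the stake counts as Byzantine. A set of adversaries is *divisible* if it contains $\mathcal A_\theta$ whenever it contains $\mathcal A$ and $s^1(\mathcal A_\theta)<\alpha$.

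Passing from $\mathcal A$ to $\mathcal A_\theta$ multiplies the share of the rational players, and that of the followers, by $1-\theta$ in every round. This allows any loss of share, however small, to be turned into a crossing of the threshold.

**Theorem 6.3.** *An SMR protocol achieves ByRa SMR against every member of a divisible set of adversaries if and only if it is SINCE and fair against every member.*

*Proof.* The inclusion in (1), and the two equivalences following it, hold unchanged for fractional holdings. This gives the "if" direction.

For the converse, fix a member $\mathcal A$ and a horizon $R$. Let $h=1-s^1(\mathcal A)>1-\alpha$, and let $Y$ be the smallest share held in rounds $1,\dots,R$ by the followers up to $R$. If $C_R$ fails, the followers hold less than $h$ in round 1. If $F_R$ fails, they hold less than $h$ in the round of the adversary's gain. It therefore suffices to show that $p=\Pr[Y<h]$ is negligible.

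For each $\kappa$, choose $b\in[1-\alpha,h)$ close enough to $h$ that $\Pr[Y\le b]\ge p/2$, and define $\theta$ by $1-\theta=(1-\alpha)/b$. Against $\mathcal A_\theta$ the rational players start with share $(1-\alpha)h/b>1-\alpha$, so $\mathcal A_\theta$ belongs to the set. Whenever $Y\le b$, the followers' share against $\mathcal A_\theta$ falls to $(1-\theta)Y\le 1-\alpha$. Hence $G_R$ fails against $\mathcal A_\theta$ with probability at least $p/2$, and $p$ is negligible. ∎

## 7 Conclusion

Against a maximal adversary, the followers of a protocol keep enough stake exactly when no rational player deviates and the adversary never gains. A comparison of utilities in one late round matches the first condition with SINCE, and a union bound matches the second with fairness. This proves the characterisation of [7] for strategy sets made of mixtures of finitely many strategies.

Sufficiency, the direction that [7] applies to its Tenderstake protocol, needs no maximality. Necessity can fail for arbitrary adversaries, and holds under either maximality or divisibility. We have not considered adaptive adversaries or more general strategy sets.

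## References

[1] A. S. Aiyer, L. Alvisi, A. Clement, M. Dahlin, J.-P. Martin and C. Porth. 2005. BAR Fault Tolerance for Cooperative Services. *SIGOPS Operating Systems Review* 39(5), 45–58.

[2] Z. Avarikioti, E. Kokoris Kogias, R. Neiheiser and C. Stefo. 2025. CoBRA: A Universal Strategyproof Confirmation Protocol for Quorum-based Proof-of-Stake Blockchains. arXiv:2503.16783.

[3] Z. Avarikioti, O. Sofikitis and C. Stefo. 2026. Playing the SMR Game with Existential Honesty. arXiv:2611.24586.

[4] W. A. Brock. 1968. *On Existence of Weakly Maximal Programs in von Neumann Growth Models.* Report ORC 68-10, Operations Research Center, University of California, Berkeley.

[5] D. Gale. 1967. On Optimal Development in a Multi-Sector Economy. *Review of Economic Studies* 34(1), 1–18.

[6] M. O. Jackson. 1992. Implementation in Undominated Strategies: A Look at Bounded Mechanisms. *Review of Economic Studies* 59(4), 757–775.

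[7] C. McMenamin, V. Daza and M. Pontecorvi. 2021. Achieving State Machine Replication without Honest Players. In *3rd ACM Conference on Advances in Financial Technologies (AFT '21)*, 1–14. Statement numbers refer to the technical report, arXiv:2012.10146.

[8] T. Moscibroda, S. Schmid and R. Wattenhofer. 2006. When Selfish Meets Evil: Byzantine Players in a Virus Inoculation Game. In *PODC '06*, 35–44.

[9] C. C. von Weizsäcker. 1965. Existence of Optimal Programs of Accumulation for an Infinite Time Horizon. *Review of Economic Studies* 32(2), 85–104.

[10] F. Wang, J. Yu and Z. Fang. 2026. Towards Achieving Incentive Guarantees for Proof-of-Stake BFT Consensus. arXiv:2612.30737.
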